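# Which Invariant Set Does Bayesian Invariant Prediction Choose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Invariant Prediction (BIP; Wu et al., 2025) returns a posterior over sets of features that predict an outcome in the same way across environments. Its recovery guarantees assume that only one set is invariant, but causal models usually have many. We determine how the posterior chooses among them in Gaussian environments. If some invariant set contains $k$ of the $p$ features, then about $4k^2\log(p/k)$ environments make the posterior discard every larger set. This holds in finite samples, under a flat prior, and with no gap condition. The constant 4 is sharp for large $k$, even with unlimited data per environment. BIP therefore targets a minimum cut of the causal graph. Integrating out the conditional models reverses the choice, and the posterior selects the largest invariant set. If the outcome mechanism drifts, the causal parents become the least invariant of all separators.

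*Keywords:* Bayesian Model Selection; Causal Graphs; Invariant Prediction; Sharp Thresholds.

## 1 Introduction

Studies that collect data under several conditions, or *environments*, often look for features whose relationship with an outcome is the same under all of them. Peters et al. (2016) formalized this goal as invariant prediction. Wu et al. (2025) recast it as posterior inference. Their method, BIP, treats the invariant set as a latent variable, and they prove that the posterior finds this set when it is unique.

Uniqueness fails easily. Consider a gene study that perturbs two upstream genes. These act on one transcription factor, which drives two direct regulators of the target. The pair of regulators is invariant, but so is the factor alone, and so is the pair of perturbed genes. Adding an unrelated gene to any of these gives another invariant set. Wu et al. show that the posterior then concentrates on the family of invariant sets, and they read its spread as uncertainty. Their analysis does not say how the mass is divided.

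In this paper, we ask which invariant set the posterior chooses. It has a strong preference, which follows the causal graph but need not lead to the causes.

Where does the preference come from? BIP compares one pooled regression on a set $z$ with $E$ separate regressions, each based on $n$ observations. Invariance of $z$ imposes $(E-1)(|z|+2)$ constraints. When the regressions are fitted, each true constraint costs about half a unit of log-likelihood, so small sets win. When they are integrated out, each true constraint earns $\frac12\log n$, so large sets win. The costs are also random, and among the many large sets some fit well by chance. Balancing cost against chance gives a threshold in $E$.

Our contributions are the following.

1. We prove that BIP selects the *smallest* invariant sets, and we locate the number of environments at which this begins. The guarantee allows $p\gg nE$, and a version of it holds for the variational posterior.
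2. We show that a fully Bayesian version of BIP selects the *largest* invariant set.
3. When invariance is violated, we show that no separator scores worse than the parents. Among sets of ancestors, the separator *farthest* from the outcome scores best.

Section 2 describes the posterior and its limit, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. The longer proofs are in the supplement.

### 1.1 Related works

The family of invariant sets is well understood at the population level. Its minimal members consist of ancestors of the outcome (Tian et al., 1998; Mogensen et al., 2022), and Patel (2026) studies when the parents are the only minimal member. Its most predictive members are described by the stable blanket (Pfister et al., 2021; Saengkyongam et al., 2021; Gu et al., 2024; Kühne et al., 2026). These works choose a target and design a procedure for it. We ask which target an existing posterior chooses.

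Apart from Wu et al., the closest work is Zhang et al. (2026, Proposition 6). In a different Bayesian model, they show that the scaling of two slab variances decides whether irrelevant features are absorbed into the invariant set. Our results cover arbitrary graphs and non-nested invariant sets, and they give a sharp threshold in the number of environments.

The two costs above are classical (Wilks, 1938; Schwarz, 1978). So is the bias from fitting many local models (Neyman and Scott, 1948), which Wu et al. treat as an error term. Yang and Zhu (2018) describe overconfident posteriors among tied models. Our threshold argument follows the random energy model of Derrida (1981), and our ordering of separators parallels the ordering of adjustment sets in Henckel et al. (2022) and Smucler et al. (2022).

## 2 Bayesian Invariant Prediction without uniqueness

### 2.1 Multi-environment data and the posterior

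We observe $n$ independent draws of $(x,y)\in\mathbb R^p\times\mathbb R$ from each of $E\ge2$ environments. Write $\nu=E-1$.

**Assumption 1 (Gaussian environments).** Each $p_e(x,y)$ is a nondegenerate Gaussian distribution.

The means and covariances are otherwise arbitrary. A set $z\subseteq\{1,\dots,p\}$ is *invariant* if $p_e(y\mid x^z)$ is the same for all $e$. Given $z$, BIP models environment $e$ as

$$p_e(x^z)\,g(y\mid x^z)\,p_e(x^{-z}\mid x^z,y),\tag{1}$$

where $g$ is shared. We study the implementation of Wu et al., which fits linear Gaussian conditionals by maximum likelihood. The prior is uniform on $\{|z|\le p_{\max}\}$, where $p_{\max}\le\min(p,n-2)$. The posterior is

$$\hat p(z\mid\mathcal D)\propto\Lambda(z):=\prod_{e=1}^E\left(\frac{\hat\sigma_e^2(z)}{\hat\sigma^2(z)}\right)^{n/2}.\tag{2}$$

Here $\hat\sigma_e^2(z)$ and $\hat\sigma^2(z)$ are the mean squared residuals of the local and pooled regressions on $(1,x^z)$.

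Whenever we let $n\to\infty$, we fix $p$ and $E$ and take $p_{\max}=p$. By the law of large numbers,

$$-\frac{\log\Lambda(z)}{nE}\to\mu(z):=\min_g\frac1E\sum_e\mathbb E_{p_e}\mathrm{KL}\big[p_e(y\mid x^z)\,\|\,g(y\mid x^z)\big],\tag{3}$$

with the minimum over linear Gaussian $g$. The discrepancy $\mu(z)$ vanishes exactly on invariant sets.

### 2.2 Invariant sets in causal models

A *causal model* has a directed acyclic graph on the features, $y$, and a source node $e$ that is not a parent of $y$. Each variable has a linear Gaussian mechanism given its parents. Only the mechanisms of the children of $e$ vary across environments.

A *separator* is a set of features that d-separates $e$ from $y$. Every separator is invariant, and we call the model *faithful* if the converse holds. Let $\mathrm{pa}$ and $\mathrm{an}$ be the features that are parents and ancestors of $y$. Let $\mathcal M$ be the moral graph on $\mathrm{an}\cup\{e,y\}$. We use two known facts.

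**Proposition 1 (Smallest and largest separators).**

(a) A subset of $\mathrm{an}$ is a separator if and only if it separates $e$ from $y$ in $\mathcal M$. The smallest separators are the minimum vertex cuts between $e$ and $y$ in $\mathcal M$.

(b) Let $z^{\max}$ contain all features except the common children of $e$ and $y$ and their descendants. Then $z^{\max}$ is a separator, and it contains every separator.

**Proof.** Part (a) is the moralization criterion (Lauritzen et al., 1990), together with the fact that minimal separators consist of ancestors (Tian et al., 1998). For (b), conditioning on a common child $c$, or on one of its descendants, opens the path $e\to c\leftarrow y$. Conversely, $z^{\max}\cup\{e,y\}$ is ancestral, and $e$ and $y$ are not adjacent in its moral graph. ∎

### 2.3 The limiting posterior

For an invariant $z$, let $r_z$ be the standardized population residual of $y$ on $(1,x^z)$. Define

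$$s_z=\big(r_z,\ r_zx^z,\ (r_z^2-1)/\sqrt2\big),\qquad I_{e,z}=\mathbb E_{p_e}[s_zs_z^\top].$$

Let $(G_{e,z})_z$ be centered Gaussian with the covariance of $(s_z)_z$ under $p_e$, independently across $e$. Set

$$Q_z=\sum_eG_{e,z}^\top I_{e,z}^{-1}G_{e,z}-\Big(\sum_eG_{e,z}\Big)^{\!\top}\Big(\sum_eI_{e,z}\Big)^{-1}\Big(\sum_eG_{e,z}\Big).$$

Each $Q_z$ has the $\chi^2_{\nu(|z|+2)}$ distribution.

**Proposition 2 (Posterior limit).** Suppose an invariant set exists. As $n\to\infty$, $-2\log\Lambda(z)\Rightarrow Q_z$ jointly over invariant $z$. The posterior converges in law to the random distribution on invariant sets with weights $\exp(-Q_z/2)$.

**Proof.** Up to scaling, $s_z$ is the score of the Gaussian regression. Expand the local and pooled maximized log-likelihoods to second order about their common true parameter, and apply the central limit theorem to all the scores jointly. By (3), $\Lambda(z)\to0$ for non-invariant $z$. ∎

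For separators in a fixed graph, the law of $(Q_z)$ is continuous in the model parameters. Suppose every $p_e$ tends to $\mathcal N(0,I)$. Then $s_z$ tends to $(y,\,yx^z,\,(y^2-1)/\sqrt2)$, whose coordinates are orthonormal. After cancelling a common factor, the weights become

$$\exp\Big(-\frac12\sum_{j\in z}\xi_j\Big),\qquad \xi_1,\dots,\xi_p\ \text{independent }\chi^2_\nu.\tag{4}$$

We call (4) the *weak-signal limit*.

## 3 Theory

- Section 3.1 shows that BIP selects the smallest invariant sets, and that the required number of environments is sharp.
- Section 3.2 shows how the choice changes when the conditionals are integrated out or invariance is violated.

### 3.1 Main results

For $k<p$, define

$$\ell=(k+1)\Big(1+\log\frac p{k+1}\Big).$$

There are at most $\exp(\ell)$ sets of size at most $k+1$.

**Theorem 1 (Environments exclude larger sets).** Suppose Assumption 1 holds and $z_0$ is an invariant set of size $k<p_{\max}$. Let $\eta\in(0,1)$ satisfy

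$$(1-\eta)(E-1)\ge4(k+4)\,\ell.$$

Then, with probability at least $1-3\exp\{-2^{-13}\eta^2\nu/(k+4)\}$,

$$\hat p(|z|>k\mid\mathcal D)\le\sum_{k<|z|\le p_{\max}}\frac{\Lambda(z)}{\Lambda(z_0)}\le\exp(-\eta\nu/16).$$

The proof is in Section A.2. The theorem needs no causal model and holds for every $n\ge p_{\max}+2$. It assumes nothing about the sets it excludes, which may be exactly or nearly invariant. For example, if the parents outnumber the smallest cut, enough environments rule out the parents at any sample size.

**Corollary 1 (Recovery and variational inference).** Assume the conditions of Theorem 1.

(a) Suppose $k$ is the smallest size of an invariant set. Let $\mu_k\in(0,1]$ be a lower bound on $\mu(z)$ over non-invariant sets with $|z|\le k$. There is a universal $C$ such that the following holds if $n\ge C\mu_k^{-2}\{\ell+\log(E/\delta)\}$. With additional failure probability $\delta$, the posterior mass outside the smallest invariant sets is at most
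$$\exp(-\eta\nu/16)+\exp(-nE\mu_k/4).$$

(b) Let $q$ maximize the evidence lower bound (ELBO) over a family that contains the point masses, such as the closure of the mean-field family. On the event of Theorem 1,
$$q(|z|>k)\le\frac{32\,\ell}{\eta\nu}.$$

The contraction bound of Wu et al. requires uniqueness and a gap over the whole prior support. Part (a) requires a gap only among sets of size at most $k$. Both $n$ and $E$ need only grow logarithmically in $p$.

The quadratic dependence on $k$ in Theorem 1 is necessary.

**Theorem 2 (Sharpness).** For every $\eta\in(0,1)$ there is an $L_0$ with the following property. Let $L\ge L_0$ and $1\le k\le L$ be integers, and suppose

$$1\le E-1\le(1-\eta)\,4k(k+1)\log L.$$

Then there is a faithful causal model with $p=k+(k+1)L$ features whose unique smallest invariant set $z_0$ has size $k$ and satisfies

$$\lim_{n\to\infty}\mathbb E\,\hat p(z_0\mid\mathcal D)\le\eta.$$

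The proof is in Section A.4. As $L\to\infty$, the ratio of the two thresholds tends to $(k+4)/k$. They therefore agree in order for each $k\ge1$. For $k\to\infty$ and $L\ge k$, the critical number of environments is

$$E^*=(4+o(1))\,k^2\log(p/k).$$

Below this number, additional observations in each environment cannot close the gap in the worst case.

### 3.2 Integrated conditionals and violations of invariance

**Integrating out the conditionals.** Wu et al. propose, as future work, bringing the estimation of the conditionals into the probabilistic model. For each $z$, put independent priors on the coefficients and covariances of the $2E+1$ Gaussian factors in (1). Assume their densities are bounded, continuous, positive, and free of $n$. Write $p_{\rm int}$ for the resulting posterior.

**Theorem 3 (Reversal).** Suppose Assumption 1 holds and an invariant set exists. For every $E\ge2$, as $n\to\infty$, $p_{\rm int}$ concentrates on the invariant sets of largest size. In a faithful causal model,

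$$p_{\rm int}(z^{\max}\mid\mathcal D)=1-O_P(n^{-\nu/2}).$$

The proof is in Section A.5. Since $z^{\max}$ contains every invariant set, regression on it has the least error among them in every environment. Thus the integrated posterior finds the best invariant predictor, which the plug-in posterior may discard.

**Violating invariance.** Now keep the graph and its separators, but let the linear Gaussian mechanism of $y$ vary with $e$. Both posteriors then concentrate on the minimizers of $\mu$ as $n\to\infty$, by (3) and by (8) below.

Delete $e$ and its neighbors from $\mathcal M$, and let $N$ be the component containing $y$. Define

$$z^{\rm far}=\mathrm{an}\setminus N.$$

This separator cuts the graph as close to $e$ as possible.

**Theorem 4 (The parents are the least invariant separator).** Allow any such variation in the mechanism of $y$.

(a) Every separator satisfies $\mu(z)\le\mu(\mathrm{pa})$. The inequality is strict if the mechanism does vary and $z$ omits a parent whose coefficient is nonzero in some environment.

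(b) Every separator $z\subseteq\mathrm{an}$ satisfies $\mu(z^{\rm far})\le\mu(z)$. Suppose also that $\mu(z^{\rm far})>0$, and that $p_1$ has only the conditional independences implied by the graph. Then equality forces $z\subseteq z^{\rm far}$.

The proof is in Section A.6. Under the strictness condition in (a), an arbitrarily small violation drives the posterior probability of the parent set to zero exponentially fast in $n$.

**Practical guidelines.** A concentrated BIP posterior is not evidence that the invariant set is unique. With many environments and exact invariance in a faithful model, its selected features should be read as ancestors that form a bottleneck. If the aim is prediction and $n$ is large relative to $p$, the integrated posterior has the better target.

## 4 Examples

**Three answers on one graph.** The gene study of Section 1 has the graph

$$e\to\{1,2\}\to3\to\{4,5\}\to y.$$

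Take generic coefficients, so that the model is faithful. The parents are $\{4,5\}$, and the limits as $n\to\infty$ are as follows.

| Posterior | Outcome mechanism | Selected set |
|---|---|---|
| Plug-in, with $E$ large | Invariant | $\{3\}$ |
| Integrated | Invariant | $\{1,2,3,4,5\}$ |
| Either | Small drift in the intercept | $\{1,2\}$ |

For the last row, a small drift leaves $\mu$ bounded away from zero on non-separators. It makes $\mu(z^{\rm far})$ positive but small, so Theorem 4(b) applies.

**Irrelevant features.** Suppose $z_0$ is the unique invariant set, and append $m$ independent standard normal features. Their scores $r_{z_0}x^{(j)}$ are orthonormal and orthogonal to $s_{z_0}$. Proposition 2 gives

$$\hat p(z_0\mid\mathcal D)\Rightarrow\prod_{j=1}^m\big(1+\exp(-\xi_j/2)\big)^{-1}.$$

The first two moments of $\exp(-\xi_j/2)$ are $2^{-\nu/2}$ and $3^{-\nu/2}$. If $m\to\infty$ and $m2^{-\nu/2}\to\lambda$, the product therefore tends to $\exp(-\lambda)$ in probability. Even in this simple case, the transition occurs at $E=2\log_2m+O(1)$.

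**Ties.** In the chain $e\to1\to\cdots\to p\to y$, every singleton is invariant. In the weak-signal limit (4), the gaps between the $\xi_j$ grow like $\sqrt\nu$. As $E\to\infty$, the posterior becomes certain of one uniformly random feature, which is the parent with probability $1/p$.

## 5 Discussion and future works

We determined how BIP chooses among invariant sets. Sampling noise favors the smallest, the marginal likelihood favors the largest, and violations favor separators other than the parents.

Several limitations remain. The thresholds in Theorems 1 and 2 do not match exactly for small $k$, and we have not optimized the constants in the probability bound. Corollary 1(b) concerns the global variational optimum, not the iterates of stochastic gradient ascent. Theorem 3 holds in fixed dimension, and Theorem 4(b) compares only sets of ancestors. Extending the threshold to non-Gaussian conditional models is a natural next step.

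# Supplementary Material

## A Additional Theory and Proofs

### A.1 Preliminary lemmas

Fix $1\le d\le n-1$. Let $U_e\sim\chi^2_{n-d}$ and $V_e\sim\chi^2_d$ be independent, and put $W_e=U_e+V_e$. For $F\ge1$, define

$$T_{F,d}=\frac n2\log\frac{\big(F^{-1}\sum_{e\le F}W_e\big)^F}{\prod_{e\le F}U_e}.$$

The first lemma bounds the score of any set, invariant or not, at the cost of one environment. Its last step is in the spirit of the unbiasedness result of Pitman (1939).

**Lemma 1 (Comparison).** Let $d=|z|+1$.

(a) For every $z$ and $t>0$, $\mathbb E\,\Lambda(z)^t\le\mathbb E\exp(-tT_{\nu,d})$.

(b) If $z$ is invariant, then $-\log\Lambda(z)$ is stochastically smaller than $T_{E,d}$.

**Proof.** Condition on the local design matrices, which have rank $d$ almost surely. Let $\sigma_e^2=\mathrm{Var}_{p_e}(y\mid x^z)$. The local residual sums of squares are $R_e=\sigma_e^2U_e$. If $R$ is the pooled residual sum of squares, then

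$$\Lambda(z)^{2/n}=\frac{\prod_eR_e}{(R/E)^E}.$$

For (b), evaluating the pooled fit at the true coefficients gives $R\le\sigma^2\sum_eW_e$, where $\sigma^2$ is the common variance.

For (a), write each local fitted vector in an orthonormal basis of its design space, and stack the results into $u\in\mathbb R^{Ed}$. This vector is Gaussian, has covariance $D=\mathrm{diag}(\sigma_e^2I_d)$, and is independent of the $U_e$. Moreover,

$$R=\sum_eR_e+\|\Pi u\|^2,$$

where $\Pi$ is an orthogonal projection of corank $d$.

Relabel so that $\sigma_E^2$ is the largest variance. By Cauchy interlacing, the nonzero eigenvalues of $\Pi D\Pi$ dominate the $\nu d$ smallest eigenvalues of $D$. A noncentral $\chi^2_1$ variable stochastically dominates a central one. Hence $\|\Pi u\|^2$ stochastically dominates $\sum_{e\le\nu}\sigma_e^2V_e$.

Put $S=\sum_{e\le\nu}\sigma_e^2W_e$. Since $\max_{v>0}E^Ev/(v+S)^E=(\nu/S)^\nu$, we can eliminate $R_E$. It follows that $\Lambda(z)^{2/n}$ is stochastically smaller than

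$$\prod_{e\le\nu}\frac{U_e}{W_e}\ \cdot\ \frac{\prod_{e\le\nu}\sigma_e^2W_e}{(S/\nu)^\nu}.$$

The two factors are independent. For $s>0$, let $f(v)=\mathbb E[(vW_1)^s\exp(-vW_1)]$. The gamma integral and Hölder's inequality give

$$\mathbb E\,\frac{\prod_{e\le\nu}(\sigma_e^2W_e)^s}{S^{s\nu}}=\frac1{\Gamma(s\nu)}\int_0^\infty\prod_{e\le\nu}f(v\sigma_e^2)\frac{dv}v\le\frac1{\Gamma(s\nu)}\int_0^\infty f(v)^\nu\frac{dv}v.$$

The right side is the value at equal variances. Take $s=tn/2$. ∎

**Lemma 2 (Log-beta variables).** Let $B=-\log\mathrm{Beta}(\alpha,\beta)$ with $0<\beta\le1$, and let $t\ge0$.

(a) $\mathbb EB\ge\beta/\alpha$ and $\mathrm{Var}\,B\le\alpha^{-2}$. Both $\mathbb EB$ and $-\log\mathbb E\exp(-tB)$ are nonincreasing in $\alpha$.

(b) $\log\mathbb E\exp\{-t(B-\mathbb EB)\}\le t^2\,\mathrm{Var}(B)/2$.

(c) $\log\mathbb E\exp\{t(B-\mathbb EB)\}\le(t/\alpha)^2$ for $t\le\alpha/2$.

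(d) If $\beta=1/2$, then $\mathrm{Var}\,B\le2(\mathbb EB)^2$.

**Proof.** The integral formula for the digamma function $\psi$ gives, for $s<\alpha$,

$$\log\mathbb E\exp(sB)=\int_0^\infty(\mathrm e^{su}-1)\,\mathrm e^{-\alpha u}w(u)\frac{du}u,\qquad w(u)=\frac{1-\mathrm e^{-\beta u}}{1-\mathrm e^{-u}}\in[\beta,1].$$

In particular, $\mathbb EB=\int\mathrm e^{-\alpha u}w(u)\,du$ and $\mathrm{Var}\,B=\int u\,\mathrm e^{-\alpha u}w(u)\,du$. This proves (a). Part (b) follows from $\mathrm e^{-v}-1+v\le v^2/2$ for $v\ge0$. For (c), the bound $w\le1$ gives $-\log(1-t/\alpha)-t/\alpha\le(t/\alpha)^2$.

For (d), we have $w(u)=(1+\mathrm e^{-u/2})^{-1}$. The inequality $(1-\mathrm e^{-u/2})(1-\mathrm e^{-v/2})\ge0$ rearranges to $2w(u)w(v)\ge w(u+v)$. Integrate this against $\mathrm e^{-\alpha(u+v)}\,du\,dv$. ∎

**Lemma 3 (Gaussian ratios).** Let $j\in z$. Suppose the ratios $p_e(y\mid x^z)/p_{e'}(y\mid x^z)$ do not depend on $x^{(j)}$. Then either $z$ is invariant, or $x^{(j)}$ has coefficient zero in every local regression on $x^z$.

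**Proof.** The derivative of $\log p_e(y\mid x^z)$ in $x^{(j)}$ is $\beta_{ej}\sigma_e^{-2}(y-b_e-\beta_e^\top x^z)$. By hypothesis, this affine function is the same for all $e$. If it is nonzero, it determines $b_e$ and $\beta_e$, and then $\sigma_e$. ∎

### A.2 Proof of Theorem 1

**Step 1. Decompose the comparison variable.** The ratios $U_e/W_e$ are independent of the $W_e$, and each is a product of $d$ independent beta variables. For $\bar W=F^{-1}\sum_{e\le F}W_e$, the Dirichlet moment formula and Gauss's multiplication formula give

$$\mathbb E\Big(\frac{\prod_{e\le F}W_e}{\bar W^F}\Big)^s=\prod_{j=1}^{F-1}\frac{\Gamma(n/2+s)\,\Gamma(n/2+j/F)}{\Gamma(n/2)\,\Gamma(n/2+j/F+s)}.$$

Therefore, in law and with independent summands,

$$T_{F,d}=\sum_{e=1}^F\sum_{i=1}^dA_{ei}+\sum_{j=1}^{F-1}B_j,$$

$$A_{ei}\sim-\tfrac n2\log\mathrm{Beta}\big(\tfrac{n-i}2,\tfrac12\big),\qquad B_j\sim-\tfrac n2\log\mathrm{Beta}\big(\tfrac n2,\tfrac jF\big).$$

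Let $a_i=\mathbb EA_{ei}$ and $a=a_{k+2}$, which is defined because $k+2\le n-1$. By Lemma 2, for $i\le k+2$,

$$\frac12\le\frac n{2(n-i)}\le a_i\le a,\qquad\mathrm{Var}\,A_{ei}\le2a^2,\qquad\mathrm{Var}\,B_j\le1\le4a^2.\tag{5}$$

Put $\phi(v)=v(\log v-\psi(v))$, which lies in $(0,1)$. Since $\mathbb E\log\chi^2_n=\psi(n/2)+\log2$,

$$\mathbb E\sum_jB_j=F\phi(n/2)-\phi(nF/2).$$

With $m=\phi(n/2)+\sum_{i\le k+1}a_i$, we obtain

$$Fm-1\le\mathbb ET_{F,k+1}\le Fm,\qquad m\le(k+3)a.$$

Set $K=k+4$. We may assume $\eta\nu\ge32K$, since otherwise the stated probability bound is vacuous.

**Step 2. Bound all larger sets.** Let $|z|=k+j$ with $j\ge1$. In $T_{\nu,k+1+j}$, replace each $A_{ei}$ with $i>k+2$ by an independent copy of $A_{e,k+2}$. By Lemma 2(a), this can only increase the Laplace transform. Lemma 1(a), Lemma 2(b) and (5) then give

$$\log\mathbb E\Lambda(z)^t\le-t(\nu m-1+\nu ja)+t^2a^2\nu(k+3+j).$$

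Choose $t=1/(2aK)\le1$. Since $k+3+j\le Kj$,

$$\log\mathbb E\Lambda(z)^t\le-t(\nu m-1)-\frac{\nu j}{4K}.$$

There are at most $\exp(j\ell)$ sets of size $k+j$, and $\ell\le(1-\eta)\nu/(4K)$. Let $Z_>=\sum_{k<|z|\le p_{\max}}\Lambda(z)$ and $b=\eta\nu/(4K)\ge8$. Subadditivity of $v\mapsto v^t$ yields

$$\mathbb E\big[Z_>\exp(\nu m-1)\big]^t\le\sum_{j\ge1}\exp(-jb)\le2\exp(-b).$$

By Markov's inequality, except with probability $2\exp(-b/2)$,

$$\log Z_>\le1-\nu m-\frac b{2t}=1-\nu m-\frac{a\eta\nu}4.\tag{6}$$

**Step 3. Bound the invariant set.** The variable $T=T_{E,k+1}$ has at most $2\nu K$ summands. By Lemma 2(c) and (5), for $0\le s\le1/(4a)$,

$$\log\mathbb E\exp\{s(T-\mathbb ET)\}\le8\nu Ka^2s^2.$$

Apply Chernoff's bound with $s=\eta/(256Ka)$, and use Lemma 1(b). Except with probability $\exp(-2^{-13}\eta^2\nu/K)$,

$$-\log\Lambda(z_0)\le\nu m+m+\frac{a\eta\nu}{16}.\tag{7}$$

Adding (6) and (7) gives

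$$\log\frac{Z_>}{\Lambda(z_0)}\le(k+5)a-\frac{3a\eta\nu}{16}\le-\frac{a\eta\nu}8\le-\frac{\eta\nu}{16}.$$

The two failure probabilities sum to at most $3\exp(-2^{-13}\eta^2\nu/K)$. ∎

### A.3 Proof of Corollary 1

**(a)** We use Theorem 5.39 of Vershynin (2012). For an $n\times d$ matrix with independent isotropic sub-Gaussian rows, all singular values are within $C'\sqrt d+t$ of $\sqrt n$, except with probability $2\exp(-c't^2)$. The constants depend only on the sub-Gaussian norm.

Apply this to $(1,x^z,y)$ after standardizing its Gaussian part. Take a union bound over environments and sets with $|z|\le k$. For large enough $C$, with probability $1-\delta$, all these sample second-moment matrices lie between $1-\epsilon$ and $1+\epsilon$ times their expectations, where $\epsilon=\mu_k/5$.

Each local or pooled residual variance is a minimum of the corresponding quadratic form, so it obeys the same bounds. Hence

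$$\Big|\frac{\log\Lambda(z)}{nE}+\mu(z)\Big|\le\frac12\log\frac{1+\epsilon}{1-\epsilon}\le\frac{\mu_k}4.$$

The non-invariant sets of size at most $k$ thus have total posterior mass at most $\exp(\ell-nE\mu_k/2)\le\exp(-nE\mu_k/4)$. Theorem 1 handles the larger sets.

**(b)** Up to a constant, the ELBO is $\sum_zq(z)\log\{\Lambda(z)/q(z)\}$. Let $\Lambda^*=\max_{|z|\le k}\Lambda(z)$ and $\alpha=q(|z|>k)$. A point mass attains $\log\Lambda^*$. The log-sum inequality and Theorem 1 therefore give

$$\log\Lambda^*\le(1-\alpha)(\log\Lambda^*+\ell)+\alpha(\log\Lambda^*-\eta\nu/16)+\log2.$$

Since $\ell\ge1$, this implies $\alpha\le32\ell/(\eta\nu)$. ∎

### A.4 Proof of Theorem 2

**Step 1. Construct the model.** Let $z_0$ consist of $k$ children of $e$. Add $k+1$ disjoint directed chains, each with $L$ features. Every member of $z_0$ points to the first node of every chain, and the last node of every chain points to $y$.

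Every path from $e$ to $y$ in $\mathcal M$ meets $z_0$ and traverses a whole chain. So $z_0$ is a separator, and so is each *transversal*, a set with one node from every chain. Any other set of size at most $k$ misses a member of $z_0$ and misses a chain, leaving a directed path open. Thus $z_0$ is the unique smallest separator.

Give the edges linear coefficients and the variables unit noise variance. Temporarily let the node $e$ be standard normal, and define the environments by conditioning on its values $1,\dots,E$. A set $z$ is then invariant exactly when $y\perp e\mid x^z$ in this Gaussian model. For almost all coefficients, conditional independence is equivalent to d-separation (Spirtes et al., 2000, Theorem 3.2).

Faithful models therefore exist with arbitrarily small coefficients. By Proposition 2 and continuity, it suffices to show that $z_0$ has expected probability at most $\eta/2$ under the weights (4).

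**Step 2. Find nodes with small cost.** Let $\xi\sim\chi^2_\nu$ and $\rho\in(0,1)$. A change of variables gives

$$P\{\xi\le(1-\rho)\nu\}=(1-\rho)^{\nu/2}\,\mathbb E[\exp(\rho\xi/2);\ \xi\le\nu].$$

We have $P(\xi\le\nu)\ge1/2$ and $P(\xi\le\nu-2\sqrt\nu)\le\exp(-1)$, the latter by Laurent and Massart (2000, Lemma 1). Restricting the expectation to $\xi\ge\nu-2\sqrt\nu$ yields

$$P\{\xi\le(1-\rho)\nu\}\ge\frac18\exp\Big\{-\frac{\nu\rho^2}{4(1-\rho)}-\rho\sqrt\nu\Big\}.$$

Take $\gamma=\eta/8$ and $\rho=(1+\gamma)/(k+1)$. Then

$$\frac{\rho^2}{1-\rho}\le\frac{1+4\gamma}{k(k+1)}.$$

By the assumed bound on $\nu$, the probability above is at least $\frac18L^{-1+\eta/2}\exp(-4\sqrt{\log L})$. For large $L$, this exceeds $2L^{-1+\eta/4}$.

Now apply the binomial Chernoff bound. Except with probability $(k+1)\exp(-L^{\eta/4}/4)$, every chain has at least $L^{\eta/4}$ nodes with $\xi_j\le(1-\rho)\nu$.

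**Step 3. Compare the weights.** Put $S=\sum_{j\in z_0}\xi_j\sim\chi^2_{k\nu}$ and $b=(k+1)(\eta/4)\log L$. Note that $(k+1)(1-\rho)=k-\gamma$. On the event of Step 2, the total weight of the transversals divided by the weight of $z_0$ is at least

$$\exp\{b+(S-k\nu+\gamma\nu)/2\}.$$

By Chebyshev's inequality,

$$P(S-k\nu\le-\gamma\nu-b)\le\frac{2k\nu}{4\gamma\nu b}\le\frac{16}{\eta^2\log L}.$$

Outside this event, the ratio is at least $\exp(b/2)\ge L^{\eta/4}$. The expected probability of $z_0$ is therefore at most

$$L^{-\eta/4}+\frac{16}{\eta^2\log L}+(L+1)\exp(-L^{\eta/4}/4),$$

which is below $\eta/2$ for large $L$. ∎

### A.5 Proof of Theorem 3

Each factor in (1) is a multivariate Gaussian regression fitted to $n$ or $nE$ rows. Its sample second moments converge to a positive definite matrix, whether or not $z$ is invariant.

Suppose the factor has $d$ free parameters. For large $n$, its normalized likelihood is a normal-inverse-Wishart density, which concentrates at the limit of the maximum likelihood estimate. By Stirling's formula, the normalizing constant is the maximized likelihood times $n^{-d/2}\exp\{O_P(1)\}$. A bounded, continuous, positive prior density multiplies this integral by a factor tending to a positive constant.

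The product of the maximized likelihoods equals $\Lambda(z)$ times the maximized likelihood of $E$ unrestricted Gaussians. Model (1) has $\nu(|z|+2)$ fewer parameters than the unrestricted model. Hence

$$p_{\rm int}(z\mid\mathcal D)\propto\Lambda(z)\,n^{\nu|z|/2}\exp\{O_P(1)\}.\tag{8}$$

For non-invariant sets, $\Lambda(z)$ decays exponentially by (3). For invariant sets, $\log\Lambda(z)=O_P(1)$ by Proposition 2. Thus the largest invariant sets dominate by a factor of order at least $n^{\nu/2}$. In a faithful model, Proposition 1(b) identifies the unique largest one. ∎

### A.6 Proof of Theorem 4

**(a)** Let $g$ attain $\mu(\mathrm{pa})$ in (3). Define $\tilde p_e$ by replacing the mechanism of $y$ in $p_e$ with $g$. Then

$$\mu(\mathrm{pa})=\frac1E\sum_e\mathrm{KL}[p_e\,\|\,\tilde p_e].$$

The distributions $\tilde p_e$ form a causal model with no violation. For a separator $z$, their conditionals $\tilde p_e(y\mid x^z)$ therefore equal one linear Gaussian $\tilde g$.

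Expand each divergence by the chain rule in the order $x^z,y,x^{-z}$. The middle terms average to at least $\mu(z)$, and the other terms are nonnegative. This proves the inequality.

Equality forces the other terms to vanish, so

$$\frac{p_e(y\mid x^{\mathrm{pa}})}{g(y\mid x^{\mathrm{pa}})}=\frac{p_e(y\mid x^z)}{\tilde g(y\mid x^z)}\quad\text{for all }e.$$

The ratios of the outcome mechanisms then do not depend on any parent outside $z$. Lemma 3 gives the strictness claim.

**(b)** Let $N_z$ be the component of $y$ in $\mathcal M$ after deleting $z$. It contains neither $e$ nor a neighbor of $e$, so $N_z\subseteq N$. Put $z'=\mathrm{an}\setminus N_z$, which contains both $z$ and $z^{\rm far}$.

In each environment, the law of $(x^{\mathrm{an}},y)$ is Markov with respect to $\mathcal M$ with $e$ deleted. Hence $p_e(y\mid x^{z'})=p_e(y\mid x^z)$. The minimum in (3) is over a larger class for $z'$, so $\mu(z')\le\mu(z)$.

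Write $f=z^{\rm far}$ and $w=z'\setminus f=N\setminus N_z$. The law of $x^{\mathrm{an}}$ is unaffected by the violation, and $f$ separates $N$ from $e$ in $\mathcal M$. Thus $p_e(x^w\mid x^f)$ equals a common linear Gaussian conditional $\kappa$.

Let $g$ attain $\mu(z')$, and refactor

$$\kappa(x^w\mid x^f)\,g(y\mid x^{z'})=\bar g(y\mid x^f)\,\bar\kappa(x^w\mid x^f,y).$$

The conditional $\bar g$ is linear Gaussian, so the chain rule gives

$$\mu(z')\ge\mu(f)+\frac1E\sum_e\mathbb E_{p_e}\mathrm{KL}\big[p_e(x^w\mid x^f,y)\,\|\,\bar\kappa\big].$$

This proves $\mu(z)\ge\mu(f)$.

Finally, suppose $\mu(z)=\mu(f)>0$. Then the last sum vanishes, so the ratios $p_e(y\mid x^{z'})/p_{e'}(y\mid x^{z'})$ do not depend on $x^w$. The set $z'$ is not invariant, so Lemma 3 gives $y\perp x^w\mid x^f$ under $p_1$. But $N$ is connected, is disjoint from $f$, and contains $w\cup\{y\}$. The graph implies this independence only if $w$ is empty. Therefore $z\subseteq z'=z^{\rm far}$. ∎
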